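# On uniqueness and the number of solutions in path analysis models with one hidden variable

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider recursive linear models with uncorrelated residuals in which one variable, at any position in the graph, is marginalised over. A parameter value is called regular if its path coefficients are nonzero and no concentration involving the hidden variable cancels at any stage of the given ordering. We obtain a necessary and sufficient graphical condition, checkable in polynomial time, for identification up to sign at every regular value. It is met by all graphs covered by the main theorem of Stanghellini & Wermuth (2005), and by some whose complementary graph has no odd cycle. For every graph we also determine the number of complex solutions at almost all parameter values: it is infinite or equal to an explicit mixed volume. If it exceeds two, identification up to sign fails on an open set of real parameter values. With $2n$ observed variables there can be exactly $2^{n-3}$ admissible solutions up to sign on such a set.

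*Some key words*: Directed acyclic graph; Identification; Latent variable; Mixed volume; Parametric cancellation; Signed graph.

## 1. INTRODUCTION

For a single-factor model with correlated residuals, identification is decided by the odd cycles of a complementary graph (Stanghellini, 1997; Vicard, 2000). Stanghellini & Wermuth (2005) carried this rule over to path analysis models with one hidden variable. Their conditions are only sufficient, but they apply at every parameter value that is free of certain cancellations.

Later work has mostly concerned almost all parameter values. For a hidden source that is a parent of all other nodes, Leung et al. (2016) gave a weaker sufficient condition for the number of solutions to be finite, and a separate necessary one. By computer algebra they found two, four, six or eight complex solutions in models with up to six observed variables. Barber et al. (2022) and Hochsprung et al. (2026) allow several hidden sources and give sufficient conditions for rational identification. Complete results exist for some models with freely correlated residuals: Drton et al. (2011) characterise identification at all parameter values, and van der Zander (2026) determines the generic number of solutions for each coefficient when the arrows form a tree. These models do not impose the rank restriction that comes from a single hidden variable.

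We answer two questions for an arbitrary graph with one node that is marginalised over. When is the solution unique up to sign at every parameter value without cancellation, in the sense of Definition 1? And exactly how many complex solutions are there at almost all parameter values? Both answers use a list of words, read off the graph in § 3. The first is given in § 4 and the second in § 5. In § 6 we relate them to the earlier criteria and show that the number of admissible solutions can be finite but exponentially large.

## 2. KNOWN RESULTS

### 2·1. *Path analysis with a hidden node*

Let the nodes $V=O\cup\{L\}$ of a directed acyclic graph be given in a full ordering, with parents before their children. The model is

$$Y_i=\sum_{k\in \mathrm{pa}(i)}\alpha_{ik}Y_k+\varepsilon_i\qquad(i\in V),$$

with uncorrelated residuals of variances $\omega_i$. Only the covariance matrix $\Sigma_{OO}$ of $Y_O$ is observed. We fix the scale of $Y_L$ by $\omega_L=1$; rescaling gives the alternative convention $\mathrm{var}(Y_L)=1$.

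A parameter value $\theta=(\alpha,\omega)$ is *admissible* if its coefficients are real, possibly zero, and its variances are positive. Given an admissible $\theta$, a *solution* is any $\theta'$, admissible or complex, with $\Sigma_{OO}(\theta')=\Sigma_{OO}(\theta)$. The model is *identified up to sign at $\theta$* if the only admissible solutions are $\theta$ and the value obtained on replacing $Y_L$ by $-Y_L$.

Let $I_{\rm cov}$ and $I_{\rm con}$ be the sets of neighbours of $L$ in the induced covariance and concentration graphs. Theorem 1 of Stanghellini & Wermuth (2005) gives finitely many admissible solutions if, for one of the following nonempty graphs, every connectivity component of the complementary graph contains an odd cycle:

(a) the covariance graph of $I_{\rm cov}$ given $L$;

(b) the subgraph induced by $I_{\rm con}$ in the overall concentration graph.

It assumes that the covariances and concentrations attached to edges at $L$ do not vanish.

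### 2·2. *Algebraic tools*

A property is *generic* if it holds outside a proper algebraic subset. A semialgebraic set of measure zero lies in such a subset. We use the constant rank theorem, Bézout's bound on the number of isolated roots, and the fact that a morphism from an irreducible variety with somewhere injective differential has a finite fibre through a generic point. We also use two further results.

*Rado (1942).* Linearly independent vectors can be chosen, one from each of finitely many subspaces, if and only if any $s$ of the subspaces span a space of dimension at least $s$, for every $s$.

*Bernstein (1975).* Take $d$ Laurent polynomials in $d$ variables, with given monomials and generic coefficients, and let $\Pi_1,\dots,\Pi_d$ be the convex hulls of their exponents. The number of common complex roots with no zero coordinate is the mixed volume

$$\mathrm{MV}(\Pi_1,\dots,\Pi_d)=\sum_{\varnothing\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,\mathrm{vol}_d\Big(\sum_{i\in I}\Pi_i\Big).$$

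## 3. PATH ANALYSIS AND RELATED WORDS

### 3·1. *Regular values, words and classes*

Label the children of $L$ as $1,\dots,n$ in the given order, where $n\ge1$. The letter $k$ denotes any observed node. Write $\gamma_j=\alpha_{jL}$ and $\beta_k=\alpha_{Lk}$. Coefficients of missing arrows are zero, except that we set $\alpha_{jj}=-1$. Put

$$w_{kj}=-\alpha_{jk}\gamma_j/\omega_j\quad(j\le n),\qquad R_{kj}=\beta_k+\sum_{i<j}w_{ki}\quad(j\le n+1).$$

Node $k$ *feeds* the child $j$ if $k=j$ or $k\to j$. It is *active* at $j\le n+1$ if it is a parent of $L$ or feeds some child $i<j$. A *gap* of $k$ is a child of $L$ at which $k$ is active but which $k$ does not feed.

DEFINITION 1. *An admissible $\theta$ is regular if every arrow has a nonzero coefficient and $R_{kj}\neq0$ whenever $k$ is active at $j$.*

To interpret this, consider the nodes that precede $j$, or all nodes if $j=n+1$. In their induced concentration graph, $k$ is joined to $L$ exactly when it is active at $j$, and the corresponding concentration is $-R_{kj}$. Thus the second requirement is the assumption of § 2·1 on concentrations, made at each stage of the generating process. Almost all values are regular, and so are all values that are faithful to the graph.

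Introduce $2n$ symbols $j^+$ and $j^-$. Each observed node $k$ contributes the following *words* to a list $E$, in which repetitions are kept.

If $k$ is not a parent of $L$ and has a gap, let $i$ be the first child that it feeds and $j$ its first gap. It contributes

$$(i^+,(i+1)^+,\dots,(j-1)^+,j^-).\tag{1}$$

Whether or not $k$ is a parent of $L$, any two consecutive gaps $i<j$ of $k$ contribute

$$(i^-,(i+1)^+,\dots,(j-1)^+,j^-).\tag{2}$$

The *mirror image* of a word has all signs reversed. A sublist $S\subseteq E$ determines the finest partition of the symbols into *classes* such that each word of $S$ lies in one class, and so does its mirror image. This is the usual double cover of a signed graph (Zaslavsky, 1982).

Join $j$ to $j+1$ if some word of $S$ contains a symbol of each, and call the resulting intervals of children *blocks*. If $i$ is the first node of a block, every symbol of the block is in the class of $i^+$ or of $i^-$. Hence a block is either *closed*, with one class, or *open*, with two classes that each contain one symbol of every node. A closed block has at least two nodes.

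The words (1) and (2) carry the respective *weight vectors*

$$c_e=(w_{ki},\dots,w_{k,j-1},-R_{kj}),\qquad c_e=(R_{ki},w_{k,i+1},\dots,w_{k,j-1},-R_{kj}).$$

The entries of each sum to zero, and weights will always be understood to have this property. A weight vector is *regular* if its entries and its proper initial partial sums are nonzero. These partial sums are among the $R_{kh}$ with $k$ active, so a regular $\theta$ has regular weights.

### 3·2. *The equations for a solution*

Regress the child $Y_j$ on all its observed predecessors. Let $d_j$ be the residual variance and $\zeta_j=\sum_kW_{kj}Y_k$ the standardised residual. These depend only on $\Sigma_{OO}$. For $x=(x_1,\dots,x_n)$ and $\beta$ supported on $\mathrm{pa}(L)$, put

$$q_j=1-\sum_{i\le j}x_i^2,\qquad P_{kj}=\beta_k+\sum_{i<j}W_{ki}x_i .$$

Primes indicate the same quantities for $(x',\beta')$. Let $D$ be the set of complex $x$ with all $x_j$ and $q_j$ nonzero, and $D_+$ the set of its real points with $\|x\|<1$. The first lemma is a form of the recursion of Kalman (1960).

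LEMMA 1. *The admissible solutions correspond one-to-one to the real pairs $(x',\beta')$ with $\|x'\|<1$ and*

$$q'_{j-1}W_{kj}+x'_jP'_{kj}=0\tag{3}$$

*whenever $k$ precedes $j$ and is not a parent of $j$. The correspondence is given by*

$$\gamma'_j=\frac{d_j^{1/2}x'_j}{q'_{j-1}},\qquad \omega'_j=\frac{d_jq'_j}{q'_{j-1}},\qquad \alpha'_{jk}=-d_j^{1/2}\Big(W_{kj}+\frac{x'_jP'_{kj}}{q'_{j-1}}\Big),\tag{4}$$

*the equations of the other observed nodes being those of $\theta$. Complex solutions with all $\gamma'_j\omega'_j\ne0$ correspond in the same way to complex pairs with $x'\in D$.*

*Proof.* We omit the primes. The equation of an observed node that is not a child of $L$ is its regression on its observed predecessors. If this node follows $L$, its residual is uncorrelated with $Y_L$. Put $x_i=\mathrm{cov}(Y_L,\zeta_i)$. The projection of $Y_L$ on the observed predecessors of $j$ is therefore

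$$\hat Y=\sum_k\beta_kY_k+\sum_{i<j}x_i\zeta_i=\sum_kP_{kj}Y_k,$$

and $\mathrm{var}(Y_L-\hat Y)=q_{j-1}$. The regression of $Y_j$ thus has coefficients $\alpha_{jk}+\gamma_jP_{kj}$ and residual $\gamma_j(Y_L-\hat Y)+\varepsilon_j$. Hence $d_j=\gamma_j^2q_{j-1}+\omega_j$ and $x_j=\gamma_jq_{j-1}d_j^{-1/2}$, so that $q_j=q_{j-1}\omega_j/d_j$. This gives (4), and (3) says that missing arrows have zero coefficients.

Conversely, define a parameter value by (4). The same calculation shows, node by node, that it reproduces the successive regressions of the observed variables, and hence $\Sigma_{OO}$. Only the bilinearity of covariance has been used, so the argument also covers the complex case. □

Changing the sign of $Y_L$ replaces $(x',\beta')$ by $(-x',-\beta')$. From now on $(x,\beta)$ is the pair of $\theta$ itself; if $\theta$ is regular then $x\in D_+$. We describe other solutions relative to this one, as van der Zander (2026) does in a different setting. Put $b_j=\sum_{i<j}x_ix'_i$, and give $j^+$ and $j^-$ the *values*

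$$t_j=b_j+q_{j-1}\frac{x'_j}{x_j}=b_{j+1}+q_j\frac{x'_j}{x_j},\qquad p_j=b_j+q'_{j-1}\frac{x_j}{x'_j}=b_{j+1}+q'_j\frac{x_j}{x'_j},\tag{5}$$

with $p_j=\infty$ if $x'_j=0$. Write $v_e$ for the vector of values along the word $e$.

LEMMA 2. *Let $\theta$ be regular and all $q'_j$ nonzero. Equations (3) hold for some $\beta'$ if and only if $x'_j\ne0$ at every gap $j$ and*

$$c_e^{\rm T}v_e=0\qquad(e\in E).\tag{6}$$

*For a parent $k$ of $L$, the coefficient $\beta'_k$ is then unique if $k$ has a gap, and arbitrary otherwise.*

*Proof.* With our conventions, the last formula of (4) holds for all $k$. Applied to $\theta$, it gives $W_{kj}+x_jP_{kj}/q_{j-1}=w_{kj}q_j/x_j$. Induction on $j$ yields

$$P_{kj}=q_{j-1}R_{kj},\qquad W_{kj}=w_{kj}q_j/x_j-x_jR_{kj}.$$

Put $T_{kj}=\beta'_k+\sum_{i<j}w_{ki}t_i$. From $j$ to $j+1$, the quantity $T_{kj}-b_jR_{kj}$ increases by

$$w_{kj}(t_j-b_{j+1})-x_jx'_jR_{kj}=W_{kj}x'_j .$$

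It therefore equals $P'_{kj}$. For a missing arrow $w_{kj}=0$, and (3) becomes

$$x'_j(T_{kj}-b_jR_{kj})=q'_{j-1}x_jR_{kj}.$$

If $k$ is not active at $j$, both sides vanish. At a gap $R_{kj}\ne0$, and the equation says that $x'_j\ne0$ and $T_{kj}=R_{kj}p_j$.

The difference of these equations at two consecutive gaps is (6) for the word (2). The equation at the first gap is (6) for the word (1) if $k\notin\mathrm{pa}(L)$, and determines $\beta'_k$ otherwise. □

LEMMA 3. *Any $x\in D_+$ and any regular weight vectors $c_e$, $e\in E$, arise from a regular $\theta$, up to a nonzero factor in each $c_e$.*

*Proof.* Define $\gamma_j$ and $\omega_j$ by (4) with $d_j=1$; these determine $x$. For each $k$, scale its successive weight vectors so that the last entry of one is minus the first entry of the next. If $k$ is a child of $L$, start from the prescribed entry $w_{kk}=\gamma_k/\omega_k$. Choose the remaining quantities $\beta_k$ and $w_{kj}$ that belong to arrows to be nonzero, with nonzero partial sums $R_{kj}$. For a parent of $L$ that has a word, let those before its first gap add up to the first entry of that word. Finally put $\alpha_{jk}=-w_{kj}\omega_j/\gamma_j$ and give all other parameters the value one. □

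The vectors $x$ and $c=(c_e)$ are analytic functions of $\theta$ on a connected parameter space. By Lemma 3, a generic property of $(x,c)$ that is unaffected by rescaling the $c_e$ holds for almost all $\theta$. Similarly, such a property holding on a nonempty open set of real $(x,c)$ with $x\in D_+$ holds on a nonempty open set of $\theta$.

### 3·3. *The possible values of the symbols*

LEMMA 4. *If the values are constant on a word, they are constant on its mirror image. All $2n$ values are equal if and only if $x'=\pm x$.*

*Proof.* Consider the involution $\iota_j(t)=b_j+q_{j-1}q'_{j-1}/(t-b_j)$ of the projective line. By (5), $\iota_{j+1}$ exchanges $t_j$ with $p_j$, and also $t_{j+1}$ with $p_{j+1}$. So if a symbol of $j$ and a symbol of $j+1$ have the same value, their mirror images do too. This proves the first claim.

If all values are equal, then $t_1=p_1=1/t_1$, so the common value is $s=\pm1$. If $x'_i=sx_i$ for $i<j$, then $b_j=s(1-q_{j-1})$, and $t_j=s$ gives $x'_j=sx_j$. The converse follows from (5). □

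Let $K$ be the set of classes of some $S\subseteq E$. Call $v\in\mathbb R^K$ *attainable* if, for some $x,x'\in D_+$, every symbol has the value that $v$ assigns to its class.

LEMMA 5. *No nonzero polynomial on $\mathbb R^K$ vanishes at all the vectors $av+a'1$ with $v$ attainable and $a\ne0$.*

*Proof.* We construct $x$ and $x'$ one coordinate at a time. Any real $t\ne b_j$ can be made the value $t_j$, by taking $x'_j=x_j(t-b_j)/q_{j-1}$ with any sufficiently small $x_j>0$. Then $p_j=\iota_j(t)$, whatever $x_j$ is chosen.

If $j-1$ and $j$ are in the same block, take $t_j=t_{j-1}$ or $t_j=p_{j-1}$, as the classes require. These two numbers are finite and are exchanged by $\iota_j$. Hence neither equals $b_j$, and $p_j$ also receives the required value. For the first block take $t_1=2$, $p_1=1/2$ if it is open, and $t_1=p_1=1$ if it is closed.

Now let $j>1$ begin a block. By varying $x_{j-1}$ we can vary $\kappa=1/q_{j-1}-1/q_{j-2}$ over an interval without changing any earlier value. Put

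$$B_j(t,p)=\{(t-b_j)(p-b_j)-q_{j-1}q'_{j-1}\}/q_{j-1},$$

so that $B_j(t,p)=0$ means $p=\iota_j(t)$. The difference $B_j-B_{j-1}$ is symmetric and affine in each argument, and by (5) it vanishes at $t=t_{j-1}$. Therefore

$$B_j(t,p)=B_{j-1}(t,p)+\kappa(t-t_{j-1})(p-t_{j-1}).\tag{7}$$

If the block is open, fix any $t_j\notin\{t_{j-1},p_{j-1}\}$. Since $b_j$ is strictly monotone in $\kappa$, it differs from $t_j$ for all but at most one $\kappa$. Distinct $\kappa$ give distinct $p_j$. Indeed, otherwise (7) would give $p_j=t_{j-1}$ and $B_{j-1}(t_j,t_{j-1})=0$, that is, $t_j=p_{j-1}$.

If the block is closed, let $t_j=p_j$ be one of the two fixed points $b_j\pm(q_{j-1}q'_{j-1})^{1/2}$ of $\iota_j$, chosen to differ from $t_{j-1}$. By (7), distinct $\kappa$ again give distinct values.

Thus each coordinate of $v$ after the first block has infinitely many possible values, given the earlier coordinates. A polynomial that vanishes at all attainable vectors therefore vanishes at all vectors with the chosen values on the first block. The images of the latter under the maps $v\mapsto av+a'1$ are dense in $\mathbb R^K$, and the lemma follows. □

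## 4. IDENTIFICATION AT EVERY REGULAR VALUE

DEFINITION 2. *Given the classes of $S$, a word is split if it meets exactly two classes and the positions occupied by one of them form either a single position or an initial stretch of the word.*

With classes $A$ and $B$, the patterns $AB$, $ABAA$ and $AABB$ are split, while $ABAB$ and $ABBA$ are not.

THEOREM 1. *Consider a path analysis model with a given ordering and with marginalisation over $Y_L$. It is identified up to sign at every regular parameter value if and only if both of the following hold:*

(i) *every parent of $L$ has a gap, that is, no parent of $L$ is a parent of all children of $L$;*

(ii) *starting from $S=\varnothing$ and adding a split word to $S$ as long as there is one, we end with a single class.*

*Proof.* Suppose that (i) and (ii) hold. Let $\theta$ be regular and let $(x',\beta')$ give an admissible solution. We show that at each step the values are constant on the classes of $S$.

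Let $e$ be the next split word, and let $a,a'$ be the values of its two classes. They are finite by Lemma 2. Equation (6) reads $s(a-a')=0$, where $s$ is an entry or a proper initial partial sum of $c_e$. By regularity $s\ne0$, so the values are constant on $e$. By Lemma 4 they are constant on its mirror image, and hence on the new classes. At the end all values are equal, so $x'=\pm x$. By (i) and Lemma 2, $\beta'=\pm\beta$ with the same sign.

Conversely, (i) is necessary by Lemma 2. Suppose that the procedure stops with at least two classes. By Lemma 5 there are $x,x'\in D_+$ whose values are constant on classes and differ between classes. Then $x'\ne\pm x$.

For each word $e$ consider the space of weights orthogonal to $v_e$. Let $I$ be a nonempty proper set of positions in $e$. The sum of the weights over $I$ vanishes on this whole space only if the indicator of $I$ is a linear combination of $1$ and $v_e$. In that case $v_e$ has exactly two distinct entries, and $I$ is the set of positions of one of them. Since $e$ is not split, this cannot happen when $I$ is a single position or an initial stretch.

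A real vector space is not a finite union of proper subspaces, so there is a regular $c_e$ with $c_e^{\rm T}v_e=0$. Lemma 3 gives a regular $\theta$ with this $x$ and these weights. By Lemmas 1 and 2, $x'$ gives an admissible solution that differs from $\theta$ by more than the sign. □

The proof shows that the order in which split words are added does not affect the verdict. Each addition lowers the number of classes, and the words of one node have total length at most $2n$. The condition can therefore be checked in $O(|O|n^2)$ steps.

In our examples $L$ is a source and a parent of five observed nodes, and we list only the other arrows.

*Example* 1. Take $1\to3$, $1\to5$, $2\to3$, $2\to4$, $3\to5$. The words are

$$(1^+,2^-),\quad(3^+,4^-),\quad(4^+,5^-),\quad(2^-,3^+,4^-),\quad(2^+,3^+,4^+,5^-).$$

The first four are split in turn, and leave the class $A=\{1^+,2^-,3^+,4^-,5^+\}$ and its mirror image $B$. The last word has pattern $BABB$, so one class remains. The model is identified up to sign at every regular value. All missing arrows join $\{1,3,5\}$ to $\{2,4\}$, so the complementary graph is bipartite. The sufficient conditions of Stanghellini & Wermuth (2005, Theorems 1 and 2) and of Leung et al. (2016, Theorem 1.3) therefore all fail.

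## 5. THE NUMBER OF SOLUTIONS

We now count the solutions at almost all parameter values, whether or not the conditions of Theorem 1 hold.

DEFINITION 3. *A list of words is determining if at most one pair of symbols can be selected from each word so that the selected pairs and their mirror images, taken as edges, connect $j^+$ to $j^-$ for every $j$. A word is spare if the list without it is determining.*

For a determining list $E$, form $S$ in two stages.

(R1) Put all spare words in $S$.

(R2) As long as some nonempty $F\subseteq E\setminus S$ meets at most $|F|+1$ classes, add to $S$ such an $F$ that is minimal under inclusion.

Then replace $S$ by *short words*. For neighbours $j,j+1$ in a block, take $(j^+,(j+1)^-)$ if these symbols are in one class, and $(j^-,(j+1)^-)$ otherwise. For each closed block, with first node $j$, take $(j^-,(j+1)^-)$ as well. The short words generate the same classes as $S$. Together with $E\setminus S$ they form the *reduced list* $\bar E$.

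Let $X_1,\dots,X_n,Q_1,\dots,Q_n$ be the standard basis of $\mathbb R^{2n}$ and put $Q_0=0$. Let $\Delta_j$ be the triangle with vertices $2X_j$, $Q_{j-1}$ and $Q_j$. Attach to the symbols of a word $e$ the following monomials and exponents.

| Symbol | Monomial | Exponent |
|---|---|---|
| $h^+$ | $x_h$ | $X_h$ |
| initial $i^-$ | $q_i/x_i$ | $Q_i-X_i$ |
| final $j^-$ | $q_{j-1}/x_j$ | $Q_{j-1}-X_j$ |

Write $\mu_e(x)$ for the vector of monomials and $\Pi_e$ for the convex hull of the exponents.

THEOREM 2. *Consider a path analysis model with marginalisation over $Y_L$. If some parent of $L$ has no gap, or $E$ is not determining, then almost every $\theta$ has infinitely many admissible solutions. Otherwise, let $r$ be the number of blocks left by* (R1) *and* (R2). *Then $\bar E$ has $n$ words, and the following hold.*

(i) *For almost every $\theta$, the number of complex solutions is*

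$$2N=\mathrm{MV}\big(\Delta_1,\dots,\Delta_n,(\Pi_e)_{e\in\bar E}\big),\qquad 1\le N\le2^{r-1}.$$

(ii) *If a single class is left, then $N=1$ and the model is identified up to sign at almost every $\theta$.*

(iii) *If more than one class is left, then $N\ge2$ and identification up to sign fails on a nonempty open set of admissible values.*

The role of spare words is analogous to that of redundant edges in graph realisation (Hendrickson, 1992), where mixed volumes have also been used (Steffens & Theobald, 2010). Rule (R2) parallels the description of polytopes of unit mixed volume by Esterov & Gusev (2015). We do not use these results. The local part of the proof rests on a Jacobian matrix, as in Leung et al. (2016).

For a vector $y$ indexed by classes, let $y_e$ be the vector of its entries along $e$.

LEMMA 6. *If every nonempty sublist $F'$ of $F$ meets at least $|F'|+1$ classes, then for generic weights the linear forms $y\mapsto c_e^{\rm T}y_e$, $e\in F$, are independent.*

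*Proof.* The form of $e$ ranges over the span of the differences of the entries of $y_e$. Divide $F'$ into components, linking two words if they meet a common class. The spans for one component add up to a space whose dimension is the number of classes met minus one, which is at least the number of its words. Different components involve different coordinates, so Rado's theorem applies. □

*Proof of Theorem* 2. A parent without a gap is dealt with by Lemma 2, so assume that there is none.

*Step* 1: *hyperplanes.* Let $x,x'\in D$. By (5),

$$v_e=b1+M_e(x)\mu_e(x'),$$

where $M_e(x)$ is lower triangular and invertible. Here $b=b_i$ for the word (1) and $b=b_{i+1}$ for the word (2). At $x'=x$ all values are one, so $M_e(x)\mu_e(x)$ is $q_{i-1}1$ or $q_i1$, a nonzero multiple of $1$.

Consequently $c_e\mapsto M_e(x)^{\rm T}c_e$ maps the weights bijectively onto the vectors that annihilate $\mu_e(x)$. Equation (6) says that $\mu_e(x')\in H_e$, where $H_e$ is a hyperplane through $\mu_e(x)$, and all such hyperplanes occur. For a word of length two, the equation says that its two values agree. Let $\pi$ be the projection $(x,H)\mapsto H$, defined on the irreducible variety of pairs with $x\in D$ and $\mu_e(x)\in H_e$ for all $e$. The solutions in $D$ form a fibre of $\pi$. The same applies to any other list of words.

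*Step* 2: *the Jacobian matrix.* Differentiate (5) with respect to $x'$ at $x'=x$. Then $\mathrm dt_j+\mathrm dp_j=2\,\mathrm db_j+\mathrm dq'_{j-1}=0$, and the $\eta_j=\mathrm dt_j$ are related to $\mathrm dx'$ by an invertible triangular matrix. Give $j^\pm$ the entry $\pm\eta_j$. The Jacobian matrix $J$ of (6) then has rows $\eta\mapsto c_e^{\rm T}\eta_e$, and its null space is the kernel of the differential of $\pi$.

Each row is a generic combination of the differences between two symbols of its word. By multilinearity of determinants, $J$ has generic rank $n$ if and only if some selection of at most one difference per word has rank $n$. Selected differences force $\eta=0$ exactly when they and their mirror images connect each $j^+$ to $j^-$. So the generic rank is $n$ exactly when the list is determining.

If the rank is smaller, the constant rank theorem gives infinitely many real solutions near a generic $x\in D_+$. This proves the first assertion.

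If the rank is $n$, a generic fibre of $\pi$ is finite, and almost every $\theta$ is an isolated admissible solution. The polynomial map $\theta\mapsto\Sigma_{OO}$ then has an image of the same dimension as its domain. The complex hypersurface $\prod_j\gamma_j\omega_j=0$ has an image of smaller dimension, so for almost every $\theta$ it contains no solution. By Lemmas 1 and 2 it remains to count the solutions $x'\in D$ of (6).

*Step* 3: *the reduction.* Let $U(S)$ be the space of those $\eta$ that are constant on every word of $S$. Its dimension $f$ is the number of open blocks. We claim that after (R1), and after each application of (R2), the following hold for generic $(x,c)$:

(A) every solution $x'\in D$ has values that are constant on classes;

(B) the rows of $J$ indexed by $S$ have null space $U(S)$.

Let $e$ be spare. By Step 2, the equations without $e$ have finitely many solutions, and these do not depend on $c_e$. A generic $c_e$ annihilates none of the finitely many nonconstant vectors $v_e$ that they give. With Lemma 4, this proves (A) after (R1).

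A row that is not spare takes part in no linear relation among the rows of $J$. The row of a spare word $e$ therefore lies in the span of the other spare rows. This holds for generic $c_e$ with the other weights fixed, and hence for all $c_e$. Any $\eta$ annihilated by the spare rows is thus constant on $e$. This proves (B) after (R1), the reverse inclusion holding because weights sum to zero.

Now let $F$ be added under (R2). For generic weights, the equations $c_e^{\rm T}y_e=0$, $e\in F$, force $y$ to be constant on the classes met by $F$. This is clear if $|F|=1$. If $|F|>1$, minimality shows that every nonempty proper sublist $F'$ meets at least $|F'|+2$ classes. So $F$ meets exactly $|F|+1$, and by Lemma 6 only the constants remain. Taking $y$ to be the values of a solution, and using Lemma 4, preserves (A). Taking $y$ to be the entries of $\eta\in U(S)$ preserves (B).

At the end the rows of $S$ have rank $n-f$, and the other rows take part in no relation. Hence $|E\setminus S|=f$. There are $n-f$ short words, and their rows also have null space $U(S)$. So $\bar E$ has $n$ words, and its Jacobian matrix $\bar J$ is generically nonsingular.

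By (A), every solution for $E$ is one for $\bar E$. Conversely, by Lemma 4, a solution for $\bar E$ is constant on classes, and so satisfies the equations of $S$. For generic $(x,c)$ the two lists therefore have the same solutions in $D$.

*Step* 4: *the count.* For $\bar E$, the map $\pi$ has generically injective differential, and its domain and target have the same dimension. A generic $(x,c)$ therefore gives generic hyperplanes. Treat $x'_j$ and $q'_j$ as $2n$ nonzero unknowns, with $q'_0=1$. The equations are $\mu_e(x')\in H_e$ for $e\in\bar E$, together with

$$q'_j-q'_{j-1}+(x'_j)^2=0\qquad(j=1,\dots,n).\tag{8}$$

Their polytopes are the $\Pi_e$ and the $\Delta_j$. Trinomials with these monomials and arbitrary nonzero coefficients can be brought to the form (8) by rescaling $q'_j$ and $x'_j$ successively, and this keeps generic hyperplanes generic. Bernstein's theorem now gives the formula in (i). The solutions come in pairs $\pm x'$, and $\pm x$ is one pair.

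For the bound, put $u_j=q'_j/x'_j$, so that $q'_{j-1}/x'_j=x'_j+u_j$. The word equations are linear and homogeneous in $(x',u)$. The remaining equations are $x'_1(x'_1+u_1)=1$, which fixes the scale up to sign, and

$$x'_ju_j=x'_{j+1}(x'_{j+1}+u_{j+1})\qquad(j<n).$$

Within a block, a short word makes $x'_{j+1}+u_{j+1}$ a fixed multiple of $x'_j$ or of $u_j$. Cancelling this nonzero factor turns the quadratic equation into a linear one. The $N$ pairs are thus isolated points of an intersection of hyperplanes and $r-1$ quadrics in projective space, and $N\le2^{r-1}$. A single class implies $r=1$, which proves (ii).

*Step* 5: *a second admissible solution.* Suppose that more than one class is left. Every nonempty $F\subseteq E\setminus S$ meets at least $|F|+2$ classes. Lemma 6 therefore applies to $E\setminus S$ with any one word $e$ listed twice. So, for generic real weights, the space

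$$\{y\in\mathbb R^K:\ c_{e'}^{\rm T}y_{e'}=0\ \text{ for all } e'\in E\setminus S\}$$

contains a vector that is not constant on $e$. It then contains a vector that is constant on no word of $E\setminus S$. Fix such weights $c^0$, with $\bar J$ nonsingular, and such a vector $y^0$.

For $v\in\mathbb R^K$ and $e\in E\setminus S$, let $c_e(v)$ be the orthogonal projection of $c^0_e$ on the orthogonal complement of $1$ and $v_e$. With these weights, $\det\bar J$ is a rational function of $v$. It is nonzero at $y^0$ and invariant under $v\mapsto av+a'1$. By Lemma 5, it is defined and nonzero at some nonconstant attainable $v$. If $E\setminus S$ is empty, any nonconstant attainable $v$ will do.

Let $x,x'\in D_+$ attain $v$, so that $x'\ne\pm x$. By Step 1 we have hyperplanes $H_e$, $e\in\bar E$, that contain both $\mu_e(x)$ and $\mu_e(x')$, and the corresponding $n$ equations are nonsingular at $x$.

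We now take the true parameter near $x'$. Let $x''$ be close to $x'$, and let $H''_e$ be hyperplanes through $\mu_e(x'')$ close to $H_e$. The implicit function theorem gives a solution $\tilde x\in D_+$ close to $x$, so $\tilde x\ne\pm x''$. The values of the pair $(x'',\tilde x)$ are constant on the short words, and hence on classes. Thus $\tilde x$ also satisfies the equations of $S$, whatever their weights. Identification up to sign therefore fails on an open set of pairs $(x'',c)$, and by Lemma 3 on a nonempty open set of $\theta$. This set contains values to which (i) applies, so $N\ge2$. □

The reduced list can be found in polynomial time. By Step 2, deciding whether a list is determining is a matroid intersection problem (Edmonds, 1970). By Hall's theorem, a sublist as in (R2) exists exactly when, for some word taken three times, the words of $E\setminus S$ cannot be matched to distinct classes that they meet. A minimal sublist is found by deleting words one at a time.

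*Example* 2. Take $1\to4$, $2\to4$, $3\to4$, $3\to5$, $4\to5$. The words are $(1^+,2^-)$, $(2^-,3^-)$, $(2^+,3^-)$ and two copies of $(3^-,4^+,5^-)$. The first three make $\{1,2,3\}$ a closed block. The other two are not split, so identification fails at some regular values. Together they meet three classes, so (R2) applies and $N=1$. Identification at every regular value is thus strictly stronger than identification at almost every value.

*Example* 3. Take $1\to3$, $1\to5$, $2\to3$, $2\to5$, $3\to4$. The list is determining and no word is spare. Rule (R2) absorbs $(1^+,2^-)$, $(4^+,5^-)$ and $(3^+,4^+,5^-)$, leaving the open blocks $\{1,2\}$ and $\{3,4,5\}$. The remaining words, $(2^-,3^+,4^-)$ and $(2^+,3^+,4^-)$, meet three classes each and four together. Hence $r=2$ and $N=2$.

## 6. SOME IMPLICATIONS

We first check that Theorem 1 covers every graph of § 2·1.

COROLLARY 1. *If the odd cycle condition holds for graph* (a) *or graph* (b) *of § 2·1, then the conditions of Theorem 1 hold for every compatible ordering.*

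*Proof.* It suffices to show identification up to sign at each regular $\theta$. Put $\lambda=\mathrm{cov}(Y_O,Y_L)/\mathrm{var}(Y_L)^{1/2}$. As in Stanghellini & Wermuth (2005),

$$\Sigma_{OO}=\Sigma_{OO.L}+\lambda\lambda^{\rm T},\qquad\Sigma_{OO}^{-1}=\Sigma_{OO.L}^{-1}-\delta\delta^{\rm T},$$

where $\delta$ is proportional to the vector of concentrations with $L$. Either of $\pm\lambda$ and $\pm\delta$ determines the joint covariance matrix up to the scale and sign of $Y_L$, and hence determines $\theta$ up to sign.

For (b), discard the nodes after the child $n$; their equations are observed regressions. This leaves $I_{\rm con}$ unchanged and only adds edges to the complementary graph. The neighbours of $n$ in the concentration graph are now mutually adjacent. A complementary component not containing $n$ would therefore have no edge, so there is only one component. By regularity $\delta_i\ne0$ on $I_{\rm con}$. The products $\delta_i\delta_j$ along a connected graph with an odd cycle determine $\pm\delta$.

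For (a), the observed nodes outside $I_{\rm cov}$ include all their own ancestors and are uncorrelated with $L$. Regressing them out deletes them from the graph and leaves $\lambda$ unchanged on the other nodes. In the remaining graph, call each node whose only parent is $L$ a root. Count the set of ancestors of $L$, if it is nonempty, as one further root. A node has a given root if it can be reached from that root by a directed path, possibly of length zero, that avoids $L$.

Every observed node has a root, and two nodes with a common root are adjacent in graph (a). The odd cycle condition therefore implies that there are at least three roots and that every node lacks one of them.

Represent each root by a member $a$ with $\lambda_a\ne0$. This is possible because the coefficients of the arrows at $L$ are nonzero. If $i$ lacks this root, then $i$ and $a$ are uncorrelated given $L$ for all parameter values, so $\lambda_i\lambda_a$ is observed. These products determine $\lambda$ up to a common sign, first on the representatives and then on all nodes. □

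By Example 1, the inclusion is strict. Next we show that a finite number of solutions can be very large, and that all of them can be admissible.

THEOREM 3. *For each $n\ge3$ there is a model with $2n$ observed variables for which $N=2^{n-3}$ and, on a nonempty open set of parameter values, all $2N$ solutions are admissible.*

*Proof.* Let $L$ be a source, and let $i\to j$ for all of its children $i<j$. Add observed sources $z_2,\dots,z_{n+1}$, where $z_j$ is a parent of every child of $L$ except $\min(j,n)$. The words are $(1^+,\dots,(j-1)^+,j^-)$ for $j=2,\dots,n$, the last one taken twice. By Step 1, with primes omitted, the equations are

$$x_j\ell_j=q_{j-1}\quad(j=2,\dots,n),\qquad x_n\ell_{n+1}=q_{n-1},$$

where $\ell_j$ is a linear form in the $x_i$ with $i<\min(j,n)$. Eliminating $x_n$ leaves $n-2$ quadratic equations and the linear equation $\ell_n=\ell_{n+1}$. There are thus at most $2^{n-2}$ isolated solutions in $D$.

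Now choose

$$\ell_2=x_1,\qquad\ell_{j+1}=2x_j-\ell_j\quad(2\le j<n),\qquad\ell_{n+1}=\ell_n+x_{n-1}-\ell_{n-1}/10 .$$

The first $n-1$ equations express $x_2,\dots,x_n$ successively in terms of $x_1$. Put $\tau_j=x_j^2/q_{j-1}=x_j/\ell_j=q_{j-1}/\ell_j^2$. Then

$$\tau_2=\frac{1-x_1^2}{x_1^2},\qquad\tau_{j+1}=g(\tau_j),\qquad g(\tau)=\frac{\tau(1-\tau)}{(2\tau-1)^2}.$$

The last equation becomes $\tau_{n-1}=1/10$, which gives $\tau_n=9/64$.

Each number in $(0,1)$ has two simple preimages under $g$, both in $(0,1)$. We obtain $2^{n-3}$ values of $\tau_2$ and $2^{n-2}$ simple real roots $x_1$. Since $q_j=q_{j-1}(1-\tau_j)>0$ and $\ell_j\ne0$, these give nonsingular solutions in $D_+$. They persist under small changes of the linear forms, and hence on a nonempty open set of $\theta$. The list is determining by Step 2, and the result follows from Theorem 2 on removing a closed null set. □

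## 7. DISCUSSION

Regularity asks for more concentrations to be nonzero than Stanghellini & Wermuth (2005) do, so for their graphs their theorem applies at some further parameter values. Some strengthening is needed for the larger class of graphs treated here. Consider the arrows $1\to3$, $1\to4$, $2\to4$, $2\to5$, $3\to5$. The four words $(j^+,(j+1)^-)$ leave two classes, and the remaining word $(2^-,3^+,4^+,5^-)$ has pattern $AABB$. The conditions of Theorem 1 therefore hold. But suppose that $R_{14}=0$ and that all other requirements of Definition 1 are met. The proof of Lemma 2 still applies, since $4$ is not a gap of node $1$. The last equation now holds for any values of the two classes, and there is a curve of solutions.

Theorem 1 refers to a given ordering. If its conditions hold for one compatible ordering, the model is identified up to sign at every faithful value. We have not shown that they are necessary for this weaker property. Nor do we claim that the mixed volume can be evaluated in polynomial time, although Theorem 2 decides in polynomial time whether it equals two. Conditioning on the hidden node has not been treated.

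## REFERENCES

BARBER, R. F., DRTON, M., STURMA, N. & WEIHS, L. (2022). Half-trek criterion for identifiability of latent variable models. *Ann. Statist.* **50**, 3174–96.

BERNSTEIN, D. N. (1975). The number of roots of a system of equations. *Funct. Anal. Appl.* **9**, 183–5.

DRTON, M., FOYGEL, R. & SULLIVANT, S. (2011). Global identifiability of linear structural equation models. *Ann. Statist.* **39**, 865–86.

EDMONDS, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, pp. 69–87. New York: Gordon and Breach.

ESTEROV, A. & GUSEV, G. (2015). Systems of equations with a single solution. *J. Symb. Comp.* **68**, 116–30.

HENDRICKSON, B. (1992). Conditions for unique graph realizations. *SIAM J. Comp.* **21**, 65–84.

HOCHSPRUNG, T., STURMA, N., RUNGE, J., DRTON, M. & GERHARDUS, A. (2026). Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105.

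KALMAN, R. E. (1960). A new approach to linear filtering and prediction problems. *J. Basic Eng.* **82**, 35–45.

LEUNG, D., DRTON, M. & HARA, H. (2016). Identifiability of directed Gaussian graphical models with one latent source. *Electron. J. Statist.* **10**, 394–422.

RADO, R. (1942). A theorem on independence relations. *Quart. J. Math.* **13**, 83–9.

STANGHELLINI, E. (1997). Identification of a single-factor model using graphical Gaussian rules. *Biometrika* **84**, 241–4.

STANGHELLINI, E. & WERMUTH, N. (2005). On the identification of path analysis models with one hidden variable. *Biometrika* **92**, 337–50.

STEFFENS, R. & THEOBALD, T. (2010). Mixed volume techniques for embeddings of Laman graphs. *Comp. Geom.* **43**, 84–93.

VAN DER ZANDER, B. (2026). Generic identification in tree-shaped structural causal models: a complete graphical criterion. arXiv:2612.49087.

VICARD, P. (2000). On the identification of a single-factor model with correlated residuals. *Biometrika* **87**, 199–205.

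ZASLAVSKY, T. (1982). Signed graphs. *Discrete Appl. Math.* **4**, 47–74.
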